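# NONNEGATIVE INVERSE EIGENVALUE PROBLEMS WITHOUT SPARSE SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is shown that a solvable nonnegative inverse eigenvalue problem need not have a sparse solution. There is a constant $c>0$ such that, for every sufficiently large $n$, some list of $n$ distinct complex numbers is the spectrum of a positive stochastic matrix, while every nonnegative $n\times n$ matrix with this spectrum has at least $cn^{3/2}$ nonzero entries. Furthermore, for large $n$, a zero pattern that accommodates all realizable lists of length $n$ must leave more than $cn^2$ entries free, and even $2^{cn^{6/5}}$ patterns with at most $cn^2$ free entries each do not suffice. The proofs use a reduction that stores the spectra of several diagonal perturbations of a matrix in a single spectrum, at the cost of a constant factor in the order.

**Key words.** inverse eigenvalue problem, nonnegative matrices, stochastic matrices, sparsity, zero patterns, phase-type distributions

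**AMS subject classifications.** 15A29, 15B48, 15B51, 05C50

## 1. Introduction

A list of $n$ complex numbers is called *realizable* if it is the spectrum of an entrywise nonnegative $n\times n$ matrix. Any such matrix is a *realization* of the list, and the *nonnegative inverse eigenvalue problem* (NIEP) asks for one. See [7] for a survey.

Orsi [15] gives a numerical method for the NIEP. His last experiment, on an example of Chu and Guo [4], restricts the search to matrices with a prescribed sparse zero pattern, and many solutions are still found. This raises the question studied here: can a general method for the NIEP confine itself to sparse matrices?

A parameter count suggests that it can. There are $n$ equations to satisfy and diagonal similarity accounts for $n-1$ parameters, so about $2n$ nonzero entries might be expected to be enough. Several known constructions agree with this count. Real realizable lists with one positive member have companion matrix realizations [5]. If all members other than the Perron root have nonpositive real part, a companion matrix plus a scalar matrix suffices [12]. Hessenberg matrices are used for small orders in [16], and for lists with many appended zeros in [11]. Symmetry can force density, but nonsymmetric realizations may then be much sparser. For example, the only symmetric realization of $\{n-1,-1,\dots,-1\}$ has $n^2-n$ nonzero entries, whereas the companion matrix of this list is nonnegative.

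Let $s(n)$ be the least number such that every realizable list of length $n$ has a realization with at most $s(n)$ nonzero entries. The closest earlier result is due to Laffey [10], who proved that $s(n)\le\lfloor (n+1)^2/2\rfloor-1$. We know of no previous superlinear lower bound. We prove that, for some $c>0$ and all sufficiently large $n$,

$$s(n)\ge cn^{3/2}. \tag{1.1}$$

The lists responsible are not confined to the boundary of the realizable set. They include an open set of lists with strictly positive realizations (Theorem 5.2).

For zero patterns fixed in advance we obtain the exact order of growth. A pattern that accommodates every realizable list must have a positive proportion of its $n^2$ entries free. The same is true of at least one pattern in any collection of at most $2^{cn^{6/5}}$ patterns that together accommodate every realizable list (Theorem 5.5). The reason is that any bipartite graph on $m$ vertices without cycles of length four or six can be forced to appear in every realization of a suitable list of length $O(m)$, however many edges it has (Theorem 5.4).

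These results also apply to matrices whose diagonal entries may be negative, and hence to continuous time Markov chains. O'Cinneide [14] raised the question of sparse representations of phase-type distributions. Corollary 5.3 shows that representations of minimal order $n$ can require $cn^{3/2}$ transitions.

The proofs draw on several known ideas. A repeated Perron root forces a realization to split into blocks, a fact used in [3] to prove NP-hardness. The equality case of $(\operatorname{tr}A)^2\le n\operatorname{tr}A^2$, the simplest of the inequalities in [6] and [13], forces a constant diagonal. The graphs used for (1.1) are those of [9], and the final count follows the usual method for bounding the size of universal graphs; compare [1]. The main new ingredient is the reduction in sections 3 and 4.

Section 2 collects two compactness facts. Section 3 passes from a single matrix to a family of smaller matrices indexed by roots of unity. Section 4 uses such families to prescribe weighted counts of closed walks. The lower bounds are deduced in section 5.

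**Notation.** A real square matrix is *Metzler* if its off-diagonal entries are nonnegative. Two matrices are *cospectral* if they have the same characteristic polynomial. The *digraph* of $A$ has an arc $(i,j)$ whenever $i\ne j$ and $A_{ij}\ne0$. A *cycle product* of $A$ is a product $A_{i_1i_2}\cdots A_{i_ki_1}$ with $k\ge1$ and $i_1,\dots,i_k$ distinct. The Frobenius norm is denoted by $\|\cdot\|$. Standard Perron–Frobenius theory [2, Chapter 2] is used freely.

## 2. Digraphs and limits

We first specify what it means for a spectrum to impose a graph on its realizations.

DEFINITION 2.1. *Let $G$ be a loopless digraph on $\{1,\dots,m\}$. A matrix* contains *$G$ if its digraph has vertex-disjoint directed cycles $\Gamma_1,\dots,\Gamma_m$ such that, for every arc $(i,j)$ of $G$, some arc leads from $\Gamma_i$ to $\Gamma_j$. A real matrix $A$* forces *a collection $\mathcal G$ of digraphs if every Metzler matrix cospectral with $A$ contains a member of $\mathcal G$.*

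A matrix containing $G$ has at least as many nonzero off-diagonal entries as $G$ has arcs. Containment is unaffected by relabeling the vertices of $G$.

The set of realizations of a list is usually unbounded. The following lemma lets us take limits nevertheless.

LEMMA 2.2. *Let $A$ be an $n\times n$ Metzler matrix with spectral radius at most $r$. There is a Metzler matrix $\tilde A$ with the same cycle products as $A$, whose digraph is a subgraph of that of $A$, and whose entries have modulus at most $(1+\sqrt n)r$. In particular, $\tilde A+Y$ and $A+Y$ are cospectral for every diagonal $Y$.*

*Proof.* As $A$ is Metzler,

$$\sum_i A_{ii}^2\le\operatorname{tr}A^2. \tag{2.1}$$

Hence $|A_{ii}|\le\sqrt n\,r$, and $A+\sqrt n\,rI$ is nonnegative. Delete the entries joining different irreducible components of this matrix. Apply to each component a positive diagonal similarity that makes its row sums equal to its Perron root, which is at most $(1+\sqrt n)r$. Then subtract $\sqrt n\,rI$. The result has the stated bound, and the cycle products of $A$ are unchanged. The last assertion follows by expanding determinants over permutations. □

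LEMMA 2.3. *The real $n\times n$ matrices that force a given collection $\mathcal G$ form an open set. If some nonnegative matrix forces $\mathcal G$, then so does a positive stochastic matrix of the same order with rational entries and distinct eigenvalues.*

*Proof.* Suppose $A_\nu\to A$, and let $B_\nu$ be a Metzler matrix that is cospectral with $A_\nu$ and contains no member of $\mathcal G$. By Lemma 2.2 we may assume that the $B_\nu$ are bounded, and then that they converge to a Metzler matrix $B$ cospectral with $A$. Every arc of $B$ is an arc of $B_\nu$ for large $\nu$, so $B$ contains no member of $\mathcal G$. This proves openness.

A nonnegative matrix forcing $\mathcal G$ can therefore be replaced by a positive one. Multiplication by a positive scalar and a diagonal similarity, both of which preserve forcing, make it stochastic. Finally, the rational matrices with distinct eigenvalues are dense among the positive stochastic matrices. □

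## 3. Cyclic families

The realizations of a list that is close to $m$ copies of the $L$th roots of unity are governed by the following objects.

DEFINITION 3.1. *A* cyclic family *of order $m$ and period $L\ge3$ is a list $W=(W_a)_{a\in\mathbb Z_L}$ of real $m\times m$ matrices, with $W_0$ Metzler and all other $W_a$ nonnegative. For $\omega^L=1$, put*

$$W(\omega)=\sum_a\omega^aW_a .$$

*The* digraph *of $W$ is that of $W(1)$. Two such families $W$ and $W'$ are* cospectral *if $W(\omega)$ and $W'(\omega)$ are cospectral for every $L$th root of unity $\omega$.*

We write $\zeta=\exp(2\pi\sqrt{-1}/L)$. Let $C_L$ be the permutation matrix with ones in the positions $(b,b+1)$, $b\in\mathbb Z_L$, and let $P=C_L\otimes I_m$. The rows and columns of $P$ are indexed by pairs $(b,i)$, and the indices with a given $i$ form the $i$th *block*. For a cyclic family $W$, define

$$A_\varepsilon=P+\varepsilon\sum_a C_L^{\,a+1}\otimes W_a . \tag{3.1}$$

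Negative terms in the sum occur only where $P$ has a one, so $A_\varepsilon$ is nonnegative for small $\varepsilon>0$.

LEMMA 3.2. *For all sufficiently small $\varepsilon>0$, every nonnegative matrix cospectral with $A_\varepsilon$ contains the digraph of a cyclic family cospectral with $W$.*

*Proof.* Suppose that $\varepsilon_\nu\to0$ and that $B_\nu$ is a counterexample for $\varepsilon_\nu$. We pass to subsequences without comment. By Lemma 2.2, we may assume that $B_\nu$ converges to a nonnegative matrix $B$ with characteristic polynomial $(z^L-1)^m$.

All eigenvalues of an irreducible component of $B$ have modulus one. By the Perron–Frobenius theorem, its order equals its period $h$, it is a weighted cycle, and its characteristic polynomial is $z^h-1$. Here $h$ divides $L$. Since $\zeta$ has multiplicity $m$, there are $m$ components with $h=L$, and hence no others. After a fixed permutation similarity and a fixed positive diagonal similarity, $B$ is thus the sum of $P$ and a strictly block triangular matrix.

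A strictly block triangular matrix can be made arbitrarily small by a positive diagonal similarity that is constant on blocks. Such a similarity fixes $P$. Therefore

$$\inf_D\|D^{-1}B_\nu D-P\|\to0,$$

where $D$ ranges over the positive diagonal matrices. Replace $B_\nu$ by a diagonally similar matrix that attains this infimum to within $\varepsilon_\nu$. Then $\eta_\nu=\|B_\nu-P\|\to0$ and

$$\|D^{-1}B_\nu D-P\|\ge\eta_\nu-\varepsilon_\nu\quad\text{for all }D. \tag{3.2}$$

Put $\theta_\nu=\max\{\eta_\nu,\varepsilon_\nu\}$. We may assume that

$$(B_\nu-P)/\theta_\nu\to\Delta,\qquad \varepsilon_\nu/\theta_\nu\to\tau\in[0,1].$$

The matrix $\Delta$ is nonnegative wherever $P$ is zero. Hence

$$(U_a)_{ij}=\frac1L\sum_b\Delta_{(b,i),(b+a+1,j)}$$

defines a cyclic family $U$.

The eigenspace of the unitary matrix $P$ for $\omega$ has an orthonormal basis consisting of the vectors $L^{-1/2}(\omega^b)_b$, one in each block. The compression of $\Delta$ to this eigenspace is $\omega U(\omega)$. Taking a Schur complement gives

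$$\theta_\nu^{-m}\det\big((\omega+\theta_\nu z)I-B_\nu\big)\to\det\big(zI-\omega U(\omega)\big)\prod_{\omega'\ne\omega}(\omega-\omega')^m ,$$

where $\omega'$ runs over the other $L$th roots of unity. The same calculation for $A_{\varepsilon_\nu}$ gives this limit with $\tau W(\omega)$ in place of $U(\omega)$. Consequently $U$ is cospectral with $\tau W$.

If $\tau>0$, then $U/\tau$ is cospectral with $W$. For large $\nu$ the matrix $B_\nu$ contains its digraph, with the cycles of $P$ serving as the $\Gamma_i$. This is a contradiction.

If $\tau=0$, then $\theta_\nu=\eta_\nu$ for large $\nu$, and every $U(\omega)$ is nilpotent. Fourier inversion gives $\operatorname{tr}U_a=0$, so $U_a$ has zero diagonal for $a\neq0$. By (2.1), $U(1)$ also has zero diagonal. It is therefore nonnegative and nilpotent, and its digraph is acyclic. It follows that $\Delta=\Delta_0+\Delta_1$, where $\Delta_1$ is strictly block triangular for some ordering of the blocks, while $\Delta_0$ vanishes wherever $P$ does and its entries sum to zero in each block.

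These properties of $\Delta_0$ imply that $\Delta_0=HP-PH$ for a real diagonal $H$. Thus

$$e^{-\theta_\nu H}B_\nu e^{\theta_\nu H}=P+\theta_\nu\Delta_1+o(\theta_\nu).$$

A further fixed diagonal similarity, constant on blocks, reduces the norm of $\Delta_1$ to at most $1/2$. Since $\varepsilon_\nu=o(\eta_\nu)$, this contradicts (3.2). □

A condition on the indices of the nonzero $W_a$ allows us to include Metzler matrices and orders not divisible by $L$.

THEOREM 3.3. *Let $W$ be a cyclic family of order $m$ and period $L$ such that $W_a=0$ unless $0\le a\le(L-3)/2$. For every $n>(m+1)L$, some nonnegative $n\times n$ matrix forces the collection of digraphs of cyclic families cospectral with $W$.*

*Proof.* Put $\ell=n-mL>L$ and $A=A_\varepsilon\oplus2C_\ell$, with $\varepsilon>0$ small. The powers of $C_L$ occurring in $A_\varepsilon^2$ have exponents between $2$ and $L-1$, so $\operatorname{tr}A^2=0$. By (2.1), any Metzler matrix $B$ cospectral with $A$ has zero diagonal and is nonnegative.

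The spectral radius $2$ is a simple eigenvalue of $B$. All $\ell$ eigenvalues of modulus $2$ therefore belong to a single irreducible component. This component has period $\ell$, so its spectrum is invariant under rotation through $2\pi/\ell$. The remaining eigenvalues of $B$ lie in $L$ small discs about the $L$th roots of unity. As $\ell>L$, these discs contain no complete orbit of the rotation when $\varepsilon$ is small enough. Hence the component has order exactly $\ell$. Deleting it leaves a principal submatrix of $B$ cospectral with $A_\varepsilon$, and Lemma 3.2 applies. □

## 4. Prescribing several spectra at once

We now choose the cyclic family so that every family cospectral with it behaves like a single matrix subjected to several diagonal perturbations.

THEOREM 4.1. *Let $T\ge1$ and $L=2\cdot3^{2T+3}+3$. Let $V$ be an $m\times m$ Metzler matrix, let $Y_1,\dots,Y_T$ be real diagonal matrices of order $m$, and let $\mathcal Y$ be their real span. There is a cyclic family $W$ of order $m$ and period $L$, satisfying the hypothesis of Theorem 3.3, with the following property.*

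*For every cyclic family $W'$ cospectral with $W$, there are a Metzler matrix $V'$ with the same digraph as $W'$ and a linear isometry $Y\mapsto Y'$ from $\mathcal Y$ into the real diagonal matrices such that $V'$ is cospectral with $V$, and $V'+Y_j'$ is cospectral with $V+Y_j$ for each $j$.*

*Proof.* Let $\mathcal A=\{3,3^2,\dots,3^{2T+3}\}$. The sums $a+b$ with $a\le b$ in $\mathcal A\cup\{0\}$ are distinct modulo $L$.

Consider the following equations for diagonal matrices $X_a$, $a\in\mathcal A$:

$$\sum_{a\in\mathcal A}\zeta^{ak}X_a=\begin{cases}0,&|k|\le1,\\ Y_{|k|-1},&2\le|k|\le T+1.\end{cases}$$

For each diagonal position this is a nonsingular Vandermonde system, up to column scaling. The complex conjugate of a solution is again a solution, so the solution is real. Add a large multiple of $I$ to every $X_a$ to make it nonnegative, and put $X(\omega)=\sum_{a\in\mathcal A}\omega^aX_a$. Then

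$$X(1),\quad X(\zeta),\quad\text{and}\quad X(\zeta^{j+1})-Y_j\ \ (1\le j\le T)\quad\text{are scalar matrices.} \tag{4.1}$$

Define $W_0=V$, $W_a=X_a$ for $a\in\mathcal A$, and $W_a=0$ otherwise.

Let $W'$ be cospectral with $W$. Let $X_a'$ be the diagonal part of $W_a'$, and put $X'(\omega)=\sum_{a\in\mathcal A}\omega^aX'_a$. Fourier inversion gives $\operatorname{tr}W'_a=\operatorname{tr}W_a$. In particular, $X_a'=0$ for $a\notin\mathcal A\cup\{0\}$.

For $a,b\in\mathcal A$, compare the coefficients of $\omega^{a+b}$ in $\operatorname{tr}W'(\omega)^2$ and $\operatorname{tr}W(\omega)^2$. Diagonal entries contribute only through the pair $\{a,b\}$. Off-diagonal entries contribute a nonnegative amount for $W'$ and nothing for $W$. Hence

$$\operatorname{tr}(X'_aX'_b)\le\operatorname{tr}(X_aX_b). \tag{4.2}$$

Summing over $a,b\in\mathcal A$, and using (4.1) and the Cauchy–Schwarz inequality, we obtain

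$$\operatorname{tr}X'(1)^2\le\operatorname{tr}X(1)^2=\frac{(\operatorname{tr}X(1))^2}{m}=\frac{(\operatorname{tr}X'(1))^2}{m}\le\operatorname{tr}X'(1)^2.$$

Thus equality always holds in (4.2). The lists $(I,(X_a)_{a\in\mathcal A})$ and $(I,(X'_a)_{a\in\mathcal A})$ therefore have the same Gram matrix, and $I\mapsto I$, $X_a\mapsto X'_a$ defines a linear isometry $Y\mapsto Y'$ between their real spans. By (4.1), its domain contains $\mathcal Y$. By linearity, (4.1) also holds for $X'$ and the $Y_j'$, with the same scalars.

Put $V'(\omega)=W'(\omega)-X'(\omega)$. Both $V'(1)$ and $V'(\zeta)$ are cospectral with $V$. For large real $\gamma$ we can write $V'(\omega)+\gamma I=\sum_a\omega^aN_a$ with all $N_a$ nonnegative. Equating the traces of the $k$th powers at $1$ and at $\zeta$ gives

$$\sum_{a_1,\dots,a_k}\big(1-\operatorname{Re}\zeta^{a_1+\dots+a_k}\big)\operatorname{tr}(N_{a_1}\cdots N_{a_k})=0 .$$

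All terms are nonnegative. So $\operatorname{tr}(N_{a_1}\cdots N_{a_k})=0$ unless $a_1+\dots+a_k=0$ in $\mathbb Z_L$. Each such trace is a sum of nonnegative products over closed walks, and the diagonal of $V'(\omega)$ does not depend on $\omega$. It follows that no cycle product of $V'(\omega)$ depends on $\omega$.

With $V'=V'(1)$, the matrix $W'(\omega)$ is therefore cospectral with $V'+X'(\omega)$. Taking $\omega=\zeta^{j+1}$ and subtracting the scalar matrix in (4.1) completes the proof. □

The matrices $Y'_j$ need not equal the $Y_j$. We remove this freedom by scaling $V$ toward zero. The information that survives is as follows.

DEFINITION 4.2. *Let $V$ be Metzler, let $F_1,\dots,F_r$ be real diagonal matrices of the same order, and let $\mathcal F$ be the real span of $I,F_1,\dots,F_r$. A Metzler matrix $U$ of that order is* admissible *if the following conditions hold.*

(a) *$\operatorname{tr}(FU)^k=\operatorname{tr}(FV)^k$ for all $F\in\mathcal F$ and $1\le k\le6$.*

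(b) *If $\operatorname{diag}(f_1,\dots,f_m)$ is one of $F_1,\dots,F_r$ and $f_i\neq f_j$ for all $j\ne i$, then*

$$U_{ii}=V_{ii}\quad\text{and}\quad\sum_{j\ne i}\frac{U_{ij}U_{ji}}{f_i-f_j}=\sum_{j\ne i}\frac{V_{ij}V_{ji}}{f_i-f_j}.$$

THEOREM 4.3. *For each $r$ there is an integer $L$, depending only on $r$, with the following property. For any $V,F_1,\dots,F_r$ of order $m$ as in Definition 4.2 and any $n>(m+1)L$, some nonnegative $n\times n$ matrix forces the collection of digraphs of admissible matrices.*

*Proof.* Let $\mathcal Y$ be spanned by all products of six elements of $\mathcal F$. It contains $\mathcal F$ and has a basis $E_1,\dots,E_p$ with $p\le(r+1)^6$. Choose real numbers $\gamma_l$ such that $(x_1,\dots,x_p)\mapsto\sum_l\gamma_lx_l$ is injective on the finite set $\prod_l\operatorname{spec}E_l$. Let $\mathcal T\subset\mathcal Y$ consist of

1. all $\sum_lk_lE_l$ with $k_l\in\{0,\dots,12\}$;
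2. the matrix $E=\sum_l\gamma_lE_l$;
3. the matrices $F_l$, $2F_l$, and $3F_l$ for $1\le l\le r$.

Repeating members if necessary, list $\mathcal T$ as $Y_1,\dots,Y_T$ with $T$ depending only on $r$. Let $W^t$ be the family given by Theorem 4.1 for $tV$ and this list. By Theorem 3.3, it suffices to prove the following claim. For small $t>0$, the digraph of every family cospectral with $W^t$ has as a subgraph, after relabeling, the digraph of an admissible matrix.

Suppose the claim fails along a sequence $t\to0$. For each term, Theorem 4.1 provides a Metzler matrix $U_t$ cospectral with $V$ and a linear isometry $Y\mapsto Y^t$ such that

$$tU_t+Y^t\ \text{ is cospectral with }\ tV+Y\qquad(Y\in\mathcal T). \tag{4.3}$$

By Lemma 2.2 we may assume that the $U_t$ are bounded. Passing to a subsequence, let $U_t\to U$ and $Y^t\to Y^0$ for all $Y\in\mathcal Y$. Every arc of $U$ is an arc of $U_t$ for small $t$. We therefore reach a contradiction if $U$ is admissible after relabeling.

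By (4.3), $Y^0$ and $Y$ have the same diagonal entries, up to order, for $Y\in\mathcal T$. Applied to the $E_l$, this shows that each vector $((E_l^0)_{ii})_{l=1}^p$ lies in $\prod_l\operatorname{spec}E_l$. Applied to $E$, it then shows that these $m$ vectors are a permutation of the vectors $((E_l)_{ii})_{l=1}^p$. After a fixed relabeling, we have $Y^0=Y$ for every $Y\in\mathcal Y$.

To prove (a), let $S_{k,j}(V,Y)$ be the sum of the traces of all words with $k$ factors $V$ and $j$ factors $Y$. For $q\le12$, the function

$$Y\mapsto\operatorname{tr}(tU_t+Y^t)^q-\operatorname{tr}(tV+Y)^q$$

is a polynomial of degree at most $12$ on $\mathcal Y$. It vanishes on the grid in item 1, so it vanishes identically. Comparing homogeneous parts, canceling powers of $t$, and taking limits gives

$$S_{k,j}(U,Y)=S_{k,j}(V,Y)\qquad(k+j\le12,\ Y\in\mathcal Y). \tag{4.4}$$

Expanding $-\log\det(I-Y-uV)$ in two ways and comparing coefficients of $u^k$ shows that, for small $Y$ and $k\ge1$,

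$$\frac1k\operatorname{tr}\big((I-Y)^{-1}V\big)^k=\sum_{j\ge0}\frac{S_{k,j}(V,Y)}{k+j}. \tag{4.5}$$

The same identity holds for $U$. Given $F\in\mathcal F$, take $Y=-\sum_{j=1}^6(-xF)^j\in\mathcal Y$ with $x$ a small real number. Then $(I-Y)^{-1}=I+xF+O(x^7)$. For $k\le6$, (4.4) and (4.5) yield

$$\operatorname{tr}((I+xF)U)^k=\operatorname{tr}((I+xF)V)^k+O(x^7).$$

Comparing coefficients of $x^k$ gives (a).

To prove (b), let $F=\operatorname{diag}(f_1,\dots,f_m)$ and $i$ be as in that condition, and write $F^t=\operatorname{diag}(f_1^t,\dots,f_m^t)$. For $\sigma=1,2,3$ and small $t$, the matrix $\sigma F^t+tU_t$ has exactly one eigenvalue near $\sigma f_i$. The second order expansion of a simple eigenvalue [8, Chapter II] shows that it equals

$$\sigma f_i^t+t(U_t)_{ii}+\frac{t^2}{\sigma}\sum_{j\ne i}\frac{(U_t)_{ij}(U_t)_{ji}}{f_i^t-f_j^t}+O(t^3).$$

The error is uniform because the $U_t$ are bounded and the denominators stay away from zero. By (4.3), this eigenvalue also has the corresponding expansion with $F$ and $V$. The three vectors $(\sigma,1,1/\sigma)$ are linearly independent, so the coefficients of $\sigma$, $1$, and $1/\sigma$ in the two expansions agree to within $O(t^3)$. Dividing the last two of these relations by $t$ and $t^2$, respectively, and letting $t\to0$ gives (b). □

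## 5. Lower bounds

Throughout this section, $G$ is a bipartite graph on $\{1,\dots,m\}$ with $e\ge1$ edges, degrees $d_i$, and adjacency matrix $V$. We regard each edge as a pair of opposite arcs. Let $\pi_i=1$ on one part of $G$ and $\pi_i=0$ on the other.

We apply Theorem 4.3 to the fifteen diagonal matrices whose $i$th entries are

$$i,\ i^2,\ \dots,\ i^{10},\qquad \pi_i,\qquad i\pi_i,\qquad i(1-\pi_i),\qquad d_i,\qquad 2^{2^i}. \tag{5.1}$$

Since their number is fixed, the resulting $L$ is an absolute constant.

Let $U$ be admissible and put $w_{ij}=U_{ij}U_{ji}$. Identify $\mathcal F$ with a space of functions of $i$. The symmetric tensors in $\mathcal F^{\otimes k}$ are spanned by the tensors $f^{\otimes k}$ with $f\in\mathcal F$. Thus condition (a) gives

$$\sum_{i_1,\dots,i_k}\kappa(i_1,\dots,i_k)\,U_{i_1i_2}\cdots U_{i_ki_1}=\sum_{i_1,\dots,i_k}\kappa(i_1,\dots,i_k)\,V_{i_1i_2}\cdots V_{i_ki_1} \tag{5.2}$$

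for every $k\le6$ and every symmetric $\kappa\in\mathcal F^{\otimes k}$.

### 5.1. The number of nonzero entries

The next lemma shows how information of linear size can force a superlinear number of entries. It recovers the sum of the squares of the $w_{ij}$ without recovering the $w_{ij}$ themselves.

LEMMA 5.1. *The matrix $U$ is nonnegative with zero diagonal, and $\sum_jw_{ij}=d_i$ for every $i$. If $3\le k\le6$ and $G$ has no cycle of length $k$, then $U$ has no directed cycle of length $k$. If $G$ has no cycle of length four, then*

$$\sum_{i,j}w_{ij}=\sum_{i,j}w_{ij}^2=2e, \tag{5.3}$$

*and $U$ has at least $2e$ nonzero entries.*

*Proof.* Each index $i$ carries a nonrepeated entry of one of the matrices $\operatorname{diag}(j\pi_j)$ and $\operatorname{diag}(j(1-\pi_j))$. That matrix has $i$th entry $i$ and vanishes on the opposite part of $G$. Condition (b) gives $U_{ii}=0$, so $U$ is nonnegative.

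Taking $\kappa(i,j)=\pi_i\pi_j+(1-\pi_i)(1-\pi_j)$ in (5.2) shows that $w_{ij}=0$ when $i$ and $j$ belong to the same part. The second equation in (b) now reads $\sum_jw_{ij}/i=d_i/i$.

Next take

$$\kappa(i_1,\dots,i_k)=\prod_{a<b}(i_a-i_b)^2 .$$

This polynomial is symmetric and has degree at most $10$ in each variable, so it belongs to $\mathcal F^{\otimes k}$. It is positive on lists of distinct indices and zero on all other lists. If $G$ has no cycle of length $k$, the right side of (5.2) vanishes. Hence so does every term on the left, and $U$ has no directed cycle of length $k$.

Suppose this holds for $k=4$. A closed walk $(i_1,i_2,i_3,i_4)$ of positive weight in $U$ then satisfies $i_1=i_3$ or $i_2=i_4$. By inclusion and exclusion,

$$\operatorname{tr}U^4=2\sum_id_i^2-\sum_{i,j}w_{ij}^2 .$$

Likewise $\operatorname{tr}V^4=2\sum_id_i^2-2e$. These traces are equal, which proves (5.3). By the Cauchy–Schwarz inequality, at least $(2e)^2/(2e)=2e$ of the $w_{ij}$ are nonzero. □

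THEOREM 5.2. *There is a constant $c>0$ such that, for every sufficiently large $n$, some positive stochastic $n\times n$ matrix $S$ with rational entries and distinct eigenvalues has the following property. Every Metzler matrix cospectral with $S$, and in particular every realization of its spectrum, has at least $cn^{3/2}$ nonzero off-diagonal entries.*

*Moreover, all monic real polynomials of degree $n$ sufficiently close to $\det(zI-S)$ are characteristic polynomials of positive matrices, and the same lower bound holds for them.*

*Proof.* For large $n$, Bertrand's postulate provides a prime $q$ with

$$\tfrac14\sqrt{n/L}\le q\le\tfrac12\sqrt{n/L}.$$

Let $G$ be the incidence graph of the points and the nonvertical lines of $\mathbb F_q^2$; see [9]. It has $m=2q^2$ vertices and $e=q^3$ edges. It has no cycle of length four, since two points lie on at most one line. Also $n>(m+1)L$ for large $n$.

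By Theorem 4.3 and Lemma 5.1, some nonnegative $n\times n$ matrix forces a collection of digraphs, each of which has at least

$$2q^3\ge\frac{n^{3/2}}{32L^{3/2}}$$

arcs. Lemma 2.3 gives $S$.

Because $S$ has distinct eigenvalues, any nearby monic real polynomial is the characteristic polynomial of a nearby real matrix, obtained by keeping the eigenvectors and moving the eigenvalues. This matrix is positive, and it forces the same collection by Lemma 2.3. □

A *phase-type representation* of order $n$ consists of a probability row vector $\alpha$ of length $n$ and a nonsingular $n\times n$ Metzler matrix $Q$ with nonpositive row sums. It represents the distribution whose survival function is $\alpha\exp(tQ)\mathbf 1$, where $\mathbf 1$ is the vector of ones.

COROLLARY 5.3. *For every sufficiently large $n$, there is a phase-type distribution of minimal order $n$ such that, in each of its representations of order $n$, the matrix $Q$ has at least $cn^{3/2}$ nonzero off-diagonal entries.*

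*Proof.* Take $S$ from Theorem 5.2. Choose a positive vector $x$ near $\mathbf 1$ and a probability vector $\alpha$, and put $D=\operatorname{diag}(x)$ and $Q=D^{-1}(S-2I)D$. The row sums of $Q$ are negative. For generic $x$ and $\alpha$, each of the $n$ distinct exponentials in

$$\alpha\exp(tQ)\mathbf 1=\alpha D^{-1}\exp(t(S-2I))x$$

has a nonzero coefficient. Every representation $(\alpha',Q')$ of this distribution therefore has order at least $n$. If its order equals $n$, then $Q'+2I$ is a Metzler matrix cospectral with $S$. □

### 5.2. Recovering a graph

If cycles of length six are also excluded, the spectrum determines the edges themselves.

THEOREM 5.4. *Let $G$ be a bipartite graph on $m$ vertices, with at least one edge and no cycles of length four or six. For every $n>(m+1)L$, some positive stochastic $n\times n$ matrix with rational entries and distinct eigenvalues forces $\{G\}$.*

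*Proof.* By Theorem 4.3 and Lemma 2.3, it suffices to prove that $w_{ij}=V_{ij}$ for every admissible $U$.

By Lemma 5.1, $U$ has no loops and no directed cycles of lengths three to six. A closed walk of length at most six and positive weight thus decomposes into cycles of length two. The undirected graph with edges $\{i,j\}$, $w_{ij}>0$, has no cycles of length at most six, so the edges of such a walk form a tree in it. Counting these walks gives

$$(U^4)_{ii}=d_i^2+\sum_jw_{ij}(d_j-w_{ij}), \tag{5.4}$$

$$\operatorname{tr}U^6=2\sum_id_i^3-\sum_{i,j}w_{ij}^3+3\sum_{i,j}w_{ij}(d_i-w_{ij})(d_j-w_{ij}). \tag{5.5}$$

To see (5.5), note that the closed walks of length six within the star centered at $i$ have total weight $2d_i^3$. Summing over $i$ counts the walks along a single edge twice, and the second term corrects for this. Each remaining walk covers a path with three edges. There are six walks for each such path, and the last sum counts each path twice.

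Both formulas also hold for $V$, with $V_{ij}$ in place of $w_{ij}$. Applying (5.2) with $\kappa=d_{i_1}d_{i_2}$ and with $\kappa=d_{i_1}+\dots+d_{i_4}$ shows that

$$\sum_{i,j}w_{ij}d_id_j\qquad\text{and}\qquad\sum_id_i(U^4)_{ii}$$

have the same values as for $V$. By (5.4), so does $\sum_{i,j}d_iw_{ij}^2$. Expanding (5.5) gives

$$\operatorname{tr}U^6=2\sum_id_i^3+3\sum_{i,j}w_{ij}d_id_j-6\sum_{i,j}d_iw_{ij}^2+2\sum_{i,j}w_{ij}^3 .$$

Since $\operatorname{tr}U^6=\operatorname{tr}V^6$, we conclude that $\sum_{i,j}w_{ij}^3=2e$. Together with (5.3), this yields

$$\sum_{i,j}w_{ij}(w_{ij}-1)^2=0 .$$

Thus every $w_{ij}$ is $0$ or $1$. Finally, (5.2) with the last function in (5.1) gives

$$\sum_{i<j}w_{ij}\,2^{2^i+2^j}=\sum_{i<j}V_{ij}\,2^{2^i+2^j}.$$

The exponents $2^i+2^j$ are distinct, so uniqueness of binary expansions implies $w_{ij}=V_{ij}$. □

### 5.3. Prescribed zero patterns

A *pattern* is a set $Z\subset\{1,\dots,n\}^2$ of free positions. A matrix *fits* $Z$ if all its entries outside $Z$ are zero.

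THEOREM 5.5. *There is a constant $c>0$ such that the following holds for every sufficiently large $n$. Let $Z_1,\dots,Z_K$ be patterns with $K\le2^{cn^{6/5}}$ and $|Z_k|\le cn^2$ for all $k$. Then some positive stochastic $n\times n$ matrix with rational entries and distinct eigenvalues is cospectral with no Metzler matrix that fits one of the $Z_k$.*

*Proof.* Put

$$p=\lfloor n/(4L)\rfloor,\qquad d=\lfloor(p/4)^{1/5}\rfloor,\qquad e=\lfloor pd/8\rfloor,\qquad m=2p.$$

For large $n$ we have $n>(m+1)L$ and $n^n<2^e$. We can also fix $c>0$ such that $cn^2\le p^2/8$ and $cn^{6/5}\le e$ for all large $n$.

Build a bipartite graph on two fixed parts of size $p$ by adding $e$ edges one at a time. At each step, join two vertices of degree less than $d$ that lie in different parts and are at distance greater than five. Each part has at most $e/d\le p/8$ vertices of degree $d$. A given vertex is within distance five of at most

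$$d+d(d-1)^2+d(d-1)^4\le d^5\le p/4$$

vertices of the other part. There are thus at least $(7p/8)(5p/8)\ge p^2/2$ choices at every step. Hence there are at least

$$\frac{(p^2/2)^e}{e!} \tag{5.6}$$

bipartite graphs on these parts with $e$ edges and no cycles of length four or six.

Suppose one of these graphs is contained in a matrix that fits $Z_k$. The graph is determined by two pieces of information: the cycle $\Gamma_i$, if any, through each of the $n$ indices, and a set of $e$ positions of $Z_k$, one for each edge. The number of graphs arising in this way from all the patterns is therefore at most

$$K(m+1)^n\frac{(p^2/8)^e}{e!}\le 2^e\,n^n\,\frac{(p^2/8)^e}{e!}<\frac{(p^2/2)^e}{e!}.$$

Comparison with (5.6) shows that one of the graphs is contained in no matrix that fits any $Z_k$. Applying Theorem 5.4 to this graph proves the result. □

## 6. Conclusion

No general method for the NIEP can restrict its output to $o(n^{3/2})$ nonzero entries, and no fixed zero pattern with $o(n^2)$ free entries can serve as a canonical form. Both statements remain true when the data are spectra of positive stochastic matrices with distinct eigenvalues.

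The bound for fixed patterns has the best possible order. The exact order of $s(n)$ is not determined here, and it lies between $n^{3/2}$ and $n^2$. The constants obtained are extremely small, and the parameters $t$ and $\varepsilon$ come from compactness arguments, so the results give no information about orders that occur in computations. The lists constructed contain nonreal numbers, and realizations are required to have order exactly $n$. Whether comparable lower bounds hold for real lists is left open.
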